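# Which Euler Equations Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent who faces a linear-quadratic problem, estimates her own decision rule, and chooses her control to satisfy an Euler equation. Evans and McGough (2018) show that the optimal rule is stable under this procedure when the equation has one lead. We allow any number of leads and determine which controllable technologies have an Euler equation, derived from a variation that does not depend on preferences, under which the optimal rule is E-stable in every stationary environment. With $m$ independent controls, $d$ endogenous states, discount factor $\beta$ and real exogenous roots, such an equation exists if and only if $d=m$, or $m=1$ and $(d-2)\arctan\beta\le\pi/2$. If complex exogenous roots are admitted, $d$ replaces $d-2$. When the optimal rule is E-unstable, the transition law is known, and the shocks meet standard regularity conditions and a spanning condition, least-squares learning converges to it with probability zero from almost every initial belief. In the Robinson Crusoe economy the usual Euler equation is E-stable with up to three vintages of trees and can be E-unstable with four.

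JEL Classifications: C61; D83; D84

Key Words: Learning, Euler Equations, Expectational Stability

## 1 Introduction

Macroeconomic models commonly connect adaptive learning to individual choice through the Euler equation. The agent forecasts her own future behavior, acts today so that her perceived margins balance, and revises her forecasting model as data accumulate. A minimal test of this behavioral assumption is that an agent who is alone, and who faces a concave problem, should learn to solve it.

Evans and McGough (2018), henceforth EM, carry out this test in the linear-quadratic (LQ) framework. Under standard assumptions, the optimal rule is always locally stable for an agent who forecasts shadow prices. It is also stable for an Euler-equation learner whose equation looks one period ahead. However, production lags, time to build and higher-order adjustment costs all produce equations with several leads (Kydland and Prescott, 1982; Tinsley, 2002). EM examine one such equation numerically, in a Crusoe economy, and compare its speed of convergence with that of shadow-price learning.

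A problem has many Euler equations, one for each way of perturbing today's control and later restoring the state. We therefore ask: for which technologies is there *some* such perturbation whose Euler equation can be learned whatever the agent's preferences?

Our main result, Theorem 2, answers this question for local stability under stylized learning (E-stability), for controllable technologies and stationary environments. With two or more independent controls, the one-lead case of EM is the only one. With one control the answer depends on patience and on the number of endogenous states, through a sharp threshold. For example, take $\beta=0.95$ and suppose the exogenous states have real roots.

- With one or two endogenous states, the usual Euler equation is always E-stable.
- With three or four it can fail, but a longer Euler equation is always E-stable.
- With five or more, every Euler equation fails for an open set of strictly concave objectives.

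Shadow-price learning is stable in all of these problems. Eliminating the multipliers from the first-order conditions is harmless under rational expectations, but it can prevent an agent from learning to optimize.

Section 2 reviews related work and sets out the framework. Section 3 gives the stability criterion and the classification. Section 4 describes the stylized dynamics far from the optimum for a single control, and gives conditions under which instability carries over to real time. Section 5 returns to the Crusoe economy, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background and Motivation

### 2.1 Related work

Evans and Honkapohja (2001) is the standard reference on E-stability. Euler-equation learning is developed in Evans and Honkapohja (2006), and Branch, Evans, and McGough (2013) extend it to finite planning horizons. The closest results to ours are Theorems 6 and 7 of EM, which treat one lead. We use their behavioral assumptions without change.

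McCallum (2007) shows that, with current information, determinacy implies E-stability in a broad class of linear models written in first-order form. That form accommodates further leads by adding forecasts to the list of variables, each with its own perceived law of motion. An Euler-equation learner instead iterates a single estimated rule, so his theorem does not apply to her. Bullard and Eusepi (2014) show that determinacy need not imply E-stability in general equilibrium models under other assumptions on information and horizons. Our instabilities arise for a single agent who observes the current state.

Two ingredients come from outside economics. With one control and no exogenous states, our T-map is the polynomial factorization method of Lin (1941) in different coordinates, and that case of Theorem 1 corresponds to the linearization of Aitken (1951). Positive-real conditions are also familiar in recursive identification (Ljung, Söderström, and Gustavsson, 1975). Anderson et al. (1990) characterize, by the spread of their phases, the families of polynomials that one filter can make positive real. Tesi, Vicino, and Zappa (1994) solve the design problem for roots in a disc. The single-control part of Theorem 2 uses these ideas, and Lemma 4 is a polynomial version of that design.

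### 2.2 The LQ framework

The agent minimizes $E_0\sum_t\beta^tL(x_t,u_t)$, where $0<\beta<1$, $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the shocks $\varepsilon_t$ are i.i.d. with mean zero and finite variance, and

$$L(x,u)=x'Rx+u'Qu+2x'Wu,\qquad x_{t+1}=Ax_t+Bu_t+C\varepsilon_{t+1}.$$

The first state is the constant 1. A prime denotes transposition without conjugation. Put $\hat R=R-WQ^{-1}W'$ and $\hat A=\beta^{1/2}(A-BQ^{-1}W')$. We maintain the assumptions of EM:

**LQ.1:** $Q$ is symmetric positive definite and $\hat R$ is symmetric positive semi-definite.

**LQ.2:** $(\hat A,\beta^{1/2}B)$ is stabilizable.

**LQ.3:** Every eigenvector of $\hat A$ in the kernel of $\hat R$ has eigenvalue of modulus less than one.

Write $A_F=A-BF$. We use the following standard facts (EM, Theorems 1 and 2 and their proofs). There is a unique symmetric positive semi-definite $P^*$ with

$$x'P^*x=\min_u\ L(x,u)+\beta(Ax+Bu)'P^*(Ax+Bu).$$

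The minimizer $u=-F^*x$ is the optimal rule, and the eigenvalues of $A^*=A_{F^*}$ have modulus less than $\beta^{-1/2}$. We set $G=Q+\beta B'P^*B$.

Listing the exogenous states first, write

$$A=\begin{pmatrix}A_{11}&0\\A_{21}&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}0\\B_2\end{pmatrix},$$

where $A_{22}$ is $d\times d$. The pair $(A_{22},B_2)$ is the *technology*. We assume throughout that it is controllable, which amounts to counting as exogenous whatever the agent cannot influence. We also assume that the controls are independent: $B_2$ has rank $m$, so $d\ge m$.

Let $F_e$ denote the last $d$ columns of $F$. The eigenvalues of $A^*$ consist of the *exogenous roots*, those of $A_{11}$, and the *endogenous roots* $\mu_1,\dots,\mu_d$, those of $A_{22}-B_2F^*_e$. Define

$$\theta(z)=\prod_{j=1}^d(1-\mu_jz).$$

An *environment* for a technology is a choice of $(A_{11},A_{21},R,Q,W)$ satisfying LQ.1–LQ.3. It is *stationary* if all roots, apart from the unit root of the constant, lie inside the unit circle.

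### 2.3 Euler equations with many leads

A *variation* is a pair of real matrix polynomials $N(z)=\sum_{j=0}^kN_jz^j$ and $M(z)=\sum_{j=0}^kM_jz^j$, of sizes $m\times m$ and $n\times m$, such that

$$N_0=I,\qquad M(z)=z\big(AM(z)+BN(z)\big).\tag{1}$$

Thus $M_0=0$, $M_{j+1}=AM_j+BN_j$ and $M_{k+1}=0$. Each column describes a change in one of today's controls, followed by changes that restore the state. The exogenous rows of $M$ vanish, so the set of variations depends only on the technology. The associated Euler equation is

$$\hat E_t\sum_{j=0}^k\beta^j\Big(N_j'(Qu_{t+j}+W'x_{t+j})+M_j'(Rx_{t+j}+Wu_{t+j})\Big)=0.\tag{2}$$

This covers every way of eliminating the shadow prices. If the first-order conditions for $u_{t+j}$ and $x_{t+j}$ are added with weights $\beta^jN_j'$ and $\beta^jM_j'$, the multipliers cancel exactly when the second equation in (1) holds. An invertible $N_0$ can be normalized to $I$. If $N_0$ is singular, (2) fails to determine $u_t$ even when the agent expects to behave optimally in the future, since the coefficient on $u_t$ is then $N_0'G$.

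## 3 Learnable Euler equations

### 3.1 The T-map

The agent knows $A$ and $B$ and believes that she will follow the rule $u=-Fx$ from tomorrow on. For $j\ge1$ she forecasts

$$\hat E_tx_{t+j}=A_F^{j-1}(Ax_t+Bu_t),\qquad \hat E_tu_{t+j}=-F\hat E_tx_{t+j}.$$

Solving (2) for today's control gives $u_t=-T(F)x_t$. Under stylized learning her beliefs obey

$$dF/d\tau=T(F)-F.\tag{3}$$

Let $\Theta(z)=N(z)+F^*M(z)=\sum_j\Theta_jz^j$, and put $f_j=\beta^jG^{-1}\Theta_j'G$, so that $f_0=I$.

**Lemma 1** *Let $\Delta=F-F^*$ and $Z(F)=I-\sum_{j=1}^kf_j\Delta A_F^{j-1}B$. Equation (2) determines $u_t$ uniquely if and only if $Z(F)$ is invertible, and then*

$$T(F)-F=-Z(F)^{-1}\sum_{j=0}^kf_j\Delta A_F^j.\tag{4}$$

In particular $T(F^*)=F^*$. Let $J$ be the derivative of $T(F)-F$ at $F^*$. We call $F^*$ *E-stable* if every eigenvalue of $J$ has negative real part, and *E-unstable* if some eigenvalue has positive real part.

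**Theorem 1** *The eigenvalues of $J$ are the eigenvalues of the matrices $-\Theta(\beta\xi)$, as $\xi$ ranges over the exogenous and endogenous roots.*

The next two lemmas identify the polynomials $\Theta$ that can occur. The first separates the choice of variation from the choice of rule.

**Lemma 2** *For each technology there are integers $d_1\ge\dots\ge d_m\ge1$ with sum $d$, an invertible matrix $V$, and bijections*

1. *between variations and real $m\times m$ polynomial matrices $q$ with $q(0)=I$;*
2. *between matrices $F_e$ and real $m\times m$ polynomial matrices $D_F$ with $D_F(0)=I$ whose $i$th column has degree at most $d_i$,*

*the second of them affine, such that*

$$N+FM=VD_F\,qV^{-1},\qquad \det D_F(z)=\det\big(I-z(A_{22}-B_2F_e)\big).$$

The second is a standard fact of inverse optimal control; compare Kreindler and Jameson (1972).

**Lemma 3** *If $\beta^{1/2}A_F$ has spectral radius less than one, there is a positive definite loss $L$ for which LQ.1–LQ.3 hold and $F^*=F$.*

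We call the variation with $q=I$ the *shortest*. With one control it gives the usual Euler equation, which has $d$ leads, with $N(z)=\det(I-zA_{22})$ and $\Theta=\theta$. Any other variation then has $\Theta=\theta q$, and its Euler equation adds up the usual one at dates $t+j$ with weights $\beta^jq_j$. For the usual equation, E-stability is equivalent to

$$\operatorname{Re}\prod_{j=1}^d(1-\beta\mu_j\xi)>0\quad\text{for every root }\xi.\tag{5}$$

Each factor in (5) has positive real part, and with one lead there is nothing more to check. With several leads the arguments of the factors add. An error in beliefs about an oscillating component of the state then feeds back with a phase shift. If the shift exceeds a quarter turn, the agent's revisions can enlarge the error.

### 3.2 The classification

Fix a technology and a discount factor. Let $\mathcal E$ be the class of stationary environments, and let $\mathcal E_{\mathbb R}$ be the subclass whose exogenous roots are real. A variation is *robust* on a class if $F^*$ is E-stable in every environment of that class. The variation may have any length, and may depend on the technology and on $\beta$.

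**Theorem 2 (Classification)** *Consider a controllable technology with $m$ independent controls and $d$ endogenous states.*

1. *If $d=m$, the shortest variation is robust on $\mathcal E$.*
2. *If $d>m\ge2$, no variation is robust, even on $\mathcal E_{\mathbb R}$.*
3. *If $d>m=1$, a robust variation exists*

$$\text{on }\mathcal E\iff d\arctan\beta\le\frac\pi2,\qquad\quad \text{on }\mathcal E_{\mathbb R}\iff(d-2)\arctan\beta\le\frac\pi2.$$

*Whenever no robust variation exists on a class, for each variation there is a choice of $(A_{11},A_{21})$ and a nonempty open set of positive definite losses giving environments of that class in which $F^*$ is E-unstable. In case 2, the real part of an eigenvalue of $J$ can be made arbitrarily large.*

Item 1 is due to EM, and under our assumptions $d=m$ is exactly their condition for a one-lead equation. Item 2 is therefore a converse to their theorem. By item 3, when $\beta>1/\sqrt3$ a single control can handle at most two endogenous states on $\mathcal E$, and at most four on $\mathcal E_{\mathbb R}$.

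The usual Euler equation does not attain these bounds.

**Proposition 1** *Let $m=1$. The shortest variation is robust on $\mathcal E$ if and only if $d\arcsin\beta\le\pi/2$. It is robust on $\mathcal E_{\mathbb R}$ if $d\le2$, and is not if $d\ge3$ and $\beta>\sqrt3-1$.*

**Remark 1** It matters that the variation does not depend on preferences. In any one stationary environment we may take $q$ to be a long Taylor polynomial of $D_{F^*}^{-1}$. Then $\Theta$ is uniformly close to $I$ on $|z|\le\beta$, and $F^*$ is E-stable. This construction uses the rule that the agent is trying to learn.

## 4 Extensions

### 4.1 Stylized learning far from the optimum

Local instability leaves open the possibility that beliefs settle on a nearby cycle. With one control and the usual Euler equation this does not happen, because (3) can be linearized exactly. Let $\mathcal U$ be the set of beliefs $F$ for which $A_F$ has spectral radius at most $1/\beta$. It contains every belief with non-explosive roots.

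**Theorem 3** *Let $m=1$, let the environment be stationary, and use the shortest variation. There is a bounded function $\Gamma$ on $\mathcal U$, whose values are polynomials in $A^*$, with the following property. As long as a solution of (3) remains in $\mathcal U$, the vector $Y=(F-F^*)e^{-\Gamma(F)}$ satisfies*

$$Y(\tau)=Y(0)\exp\big(-\sigma(\tau)\,\theta(\beta A^*)\big),\qquad \sigma(\tau)=\int_0^\tau\frac{ds}{Z(F(s))}.\tag{6}$$

*Suppose in addition that $J$ has no eigenvalue on the imaginary axis. Then:*

1. *Every bounded solution that remains in $\mathcal U$ for all $\tau\ge0$ converges to $F^*$.*
2. *If (5) fails at an endogenous root, then from every initial belief in $\mathcal U$ outside a proper affine subspace, the solution leaves $\mathcal U$ or ceases to exist in finite time.*

In the second case, either the agent's decision rule breaks down or she comes to believe in state dynamics that explode faster than $\beta^{-t}$.

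### 4.2 Real-time learning

Now let the agent estimate $F$ by regressing her past controls on past states. She still knows $A$ and $B$. Given $x_1$, $F_0$ and a positive definite $S_0$, for $t\ge1$,

$$\begin{aligned}u_t&=-T(F_{t-1})x_t,& S_t&=S_{t-1}+x_tx_t',\\ F_t&=F_{t-1}+\big(T(F_{t-1})-F_{t-1}\big)x_tx_t'S_t^{-1},\quad& x_{t+1}&=Ax_t+Bu_t+C\varepsilon_{t+1}.\end{aligned}\tag{7}$$

If $T(F_{t-1})$ is undefined the process stops, and we count it as not converging. The regression error vanishes at $F^*$, so nonconvergence results such as Pemantle's (1990), which need noise at the rest point, do not apply. Indeed, an agent who starts at $F^*$ stays there. We argue directly, under the following assumption.

**RT:** The environment is stationary, and the asymptotic second-moment matrix $\mathcal R^*$ of the optimally controlled state is nonsingular. The shocks have compact support and a Lebesgue density, and $\operatorname{range}B\subset\operatorname{range}C$.

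**Theorem 4** *Assume RT, and suppose that $F^*$ is E-unstable for the variation in use. Then for every $x_1$ and Lebesgue-almost every $(F_0,S_0)$, the algorithm (7) satisfies $\Pr(F_t\to F^*)=0$.*

The theorem holds for any number of controls and leads.

## 5 Application: the Crusoe economy

In the Crusoe economy of EM, fruit is either eaten or planted, and a tree bears fruit for two periods. We let it bear fruit for $d$ periods. With consumption $c_t$ and young trees $s_t$, the loss and the transition are

$$(c_t-b^*)^2+\phi s_t^2,\qquad s_{t+1}=a_1s_t+\dots+a_ds_{t-d+1}-c_t+\varepsilon_{t+1},$$

where $\phi>0$, $a_i\ge0$ and $a_d>0$. The state is $(1,s_t,\dots,s_{t-d+1})'$. The shortest variation is to plant one tree fewer and forgo its fruit, and it gives

$$c_t-b^*=\beta\phi\hat E_ts_{t+1}+\sum_{i=1}^d\beta^ia_i\hat E_t(c_{t+i}-b^*).\tag{8}$$

For $d=2$ this is equation (57) of EM.

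**Proposition 2** *The Crusoe economy satisfies LQ.1–LQ.3. Suppose that Crusoe learns using (8).*

1. *If $d\le3$, the optimal rule is E-stable for all parameter values.*
2. *If $d=4$, $\beta=0.95$, $(a_1,\dots,a_4)=(0.3,\ 5.58,\ 6.75,\ 2.43)$ and $\phi$ is sufficiently small, the environment is stationary and the optimal rule is E-unstable. Item 2 of Theorem 3 applies. So does Theorem 4, if the shock has compact support and a density.*

In item 2 a tree yields little when young, peaks in its third period, and then declines. The unstable eigenvalues are near $0.008\pm0.038i$, so stylized beliefs spiral slowly away from the optimum. Had Crusoe tracked the shadow price of each vintage, the optimum would have been locally stable, by Theorem 3 of EM.

## 6 Conclusion

Shadow-price learning and Euler-equation learning rest on the same first-order conditions, but only the former is locally stable in every standard LQ problem. Among stationary problems, the Euler equation offers a guarantee that is independent of preferences only when it has one lead, or when there is one control and the lags are short enough given the discount factor. Two questions remain open. One is the global behavior of (3) with several controls. The other is the global behavior of an agent who, in the spirit of Remark 1, revises her variation along with her beliefs.

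## Appendix: Proofs

**Proof of Lemma 1.** Completing the square in the equation for $P^*$ gives

$$L(x,u)=x'P^*x-\beta(Ax+Bu)'P^*(Ax+Bu)+(u+F^*x)'G(u+F^*x).$$

Polarizing, for all real or complex pairs $(x,u)$ and $(y,w)$,

$$\begin{aligned}&y'(Rx+Wu)+w'(W'x+Qu)\\&\qquad=y'P^*x-\beta(Ay+Bw)'P^*(Ax+Bu)+(w+F^*y)'G(u+F^*x).\end{aligned}\tag{9}$$

Take $(y,w)=(M_j,N_j)$ and let $(x,u)$ be the forecast of $(x_{t+j},u_{t+j})$. Multiply by $\beta^j$ and sum. The terms in $P^*$ telescope to zero because $M_0=M_{k+1}=0$. Thus (2) is equivalent to

$$\sum_{j=0}^kf_j\,\hat E_t(u_{t+j}+F^*x_{t+j})=0.$$

Write $u_t=-Fx_t+v$. The expectation equals $v-\Delta x_t$ for $j=0$, and $-\Delta A_F^{j-1}(A_Fx_t+Bv)$ for $j\ge1$. Hence $Z(F)v=\sum_jf_j\Delta A_F^jx_t$. Since $v=-(T(F)-F)x_t$, the result follows. ■

**Proof of Theorem 1.** By (4), $J\Delta=-\sum_jf_j\Delta(A^*)^j$. Choose a complex basis in which $A^*$ is upper triangular, with diagonal $\xi_1,\dots,\xi_n$. The $i$th column of $J\Delta$ then depends only on the first $i$ columns of $\Delta$. So $J$ is block triangular, with diagonal blocks

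$$-\sum_jf_j\xi_i^j=-G^{-1}\Theta(\beta\xi_i)'G.\qquad■$$

**Proof of Lemma 2.** We use the normal form of Brunovský (1970). For a controllable pair with $B_2$ of full column rank, there are invertible matrices $U,V$ and a matrix $K$ such that

$$U(A_{22}-B_2K)U^{-1}=A_0,\qquad UB_2V=B_0.$$

Here $A_0$ is a direct sum of nilpotent lower shifts of sizes $d_1\ge\dots\ge d_m\ge1$, and the $i$th column of $B_0$ is the first unit vector of the $i$th block. Let $\Lambda(z)=z(I-zA_0)^{-1}B_0$. Its $i$th column has entries $z,\dots,z^{d_i}$ in the $i$th block and zeros elsewhere.

Let $M_e$ denote the endogenous rows of $M$, and put $q=V^{-1}(N+KM_e)V$. Then (1) is equivalent to $q(0)=I$ and $UM_eV=\Lambda q$, with the exogenous rows of $M$ zero. Conversely, any polynomial $q$ with $q(0)=I$ defines the variation $M_e=U^{-1}\Lambda qV^{-1}$, $N=VqV^{-1}-KM_e$. This is the first bijection.

For the second, put $\tilde F=V^{-1}(F_e-K)U^{-1}$ and $D_F=I+\tilde F\Lambda$. The entries of $\tilde F$ are exactly the free coefficients of $D_F$. Substitution gives $V^{-1}(N+FM)V=D_Fq$. Finally, since $\det(I-zA_0)=1$,

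$$\det D_F=\det(I+\Lambda\tilde F)=\det\big(I-z(A_0-B_0\tilde F)\big),$$

and $A_0-B_0\tilde F=U(A_{22}-B_2F_e)U^{-1}$. ■

**Proof of Lemma 3.** Let $P=\sum_{j\ge0}\beta^j(A_F')^jA_F^j$, so that $P-\beta A_F'PA_F=I$. With $v=u+Fx$, define

$$\begin{aligned}L&=x'Px-\beta(Ax+Bu)'P(Ax+Bu)+\gamma v'v\\&=x'x-2\beta x'A_F'PBv+v'(\gamma I-\beta B'PB)v.\end{aligned}$$

For large $\gamma$ this form is positive definite, which gives LQ.1 and LQ.3. The hypothesis on $A_F$ gives LQ.2. By the first line, $P$ solves the equation defining $P^*$, with minimizer $u=-Fx$. ■

The proof of Theorem 2 requires the following filter. We include a proof because we need the filter to be a polynomial, and need the case of equality.

**Lemma 4** *Let $\ell\ge0$ be an integer with $\ell\arctan\beta\le\pi/2$. Let $p$ be a real polynomial with $p(0)=1$ and no zeros in $|z|\le\beta$. There is a real polynomial $q$ with $q(0)=1$ such that $\operatorname{Re}(p\psi q)>0$ on $|z|\le\beta$ for every real polynomial $\psi(z)=\prod_{j=1}^\ell(1-\nu_jz)$ with all $|\nu_j|<1$.*

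**Proof.** We have $1-\nu z=\frac{1-\nu}2(1+z)+\frac{1+\nu}2(1-z)$. For real $\nu$ both weights are positive. For a conjugate pair, the product has weights $|1-\nu|^2/4$, $(1-|\nu|^2)/2$ and $|1+\nu|^2/4$, which are also positive. Hence, as in Fam and Meditch (1978),

$$\psi(z)=\sum_{j=0}^\ell w_j(1+z)^j(1-z)^{\ell-j},\qquad w_j>0.$$

Using principal branches, let $\kappa=(1+z)/(1-z)$ and $h=(1-z^2)^{-\ell/2}/p$. The function $h$ is holomorphic and nonzero on a disc of radius greater than $\beta$, and $p\psi h=\sum_jw_j\kappa^{j-\ell/2}$.

On the circle $z=\beta e^{i\omega}$ we have $|\arg\kappa|=\arctan(s|\sin\omega|)$, where $s=2\beta/(1-\beta^2)$ and $\arctan s=2\arctan\beta$. Also,

$$\arctan s-\arctan(s|\sin\omega|)\ge\frac{s(1-|\sin\omega|)}{1+s^2}\ge\frac{s\cos^2\omega}{2(1+s^2)}.$$

So there is $c\in(0,\pi/4]$ with $\frac\ell2|\arg\kappa|\le\frac\pi2-c\cos^2\omega$ on the circle.

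By Hermite interpolation at $\pm i\beta$, write $h=h_0+(z^2+\beta^2)^2h_1$, where $h_0$ is a real polynomial and $h_1$ is holomorphic on the larger disc with real Taylor coefficients. Define $q$ by replacing $h_1$ with one of its Taylor polynomials. On the circle, $|z^2+\beta^2|^2=4\beta^4\cos^2\omega$. Thus, if the degree is high enough, $q=he^\eta$ with $\eta$ holomorphic near $|z|\le\beta$ and $|\eta|\le c\cos^2\omega$ on the circle.

The $j$th term of $p\psi q=\sum_jw_j\kappa^{j-\ell/2}e^\eta$ has argument $(j-\ell/2)\arg\kappa+\operatorname{Im}\eta$. This function is harmonic and is at most $\pi/2$ in absolute value on the circle, hence on the disc. For $j=\lfloor\ell/2\rfloor$ the bound improves to $\arctan\beta+c<\pi/2$. So every term has nonnegative real part, and one has positive real part. Dividing $q$ by $q(0)>0$ completes the proof. ■

**Proof of Theorem 2.** We proceed in steps.

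*Step 1: Constructing environments.* Take any polynomial matrix $D$ allowed by Lemma 2 whose determinant has no zeros in $|z|\le1$. Take any $A_{11}$ whose roots, apart from that of the constant, are inside the unit circle, and set $A_{21}=0$. By Lemmas 2 and 3 there is a stationary environment with positive definite loss and $D_{F^*}=D$.

The rule $F^*$ depends continuously on a positive definite loss. This follows from the implicit function theorem, since the derivative of the Riccati map at $P^*$ has spectral radius less than one (EM, Theorem 1). Stationarity and E-unstability therefore persist under small changes in the loss. For the negative claims it suffices to find, for each $q$, one such pair $(D,A_{11})$ and a root $\xi$ at which $(Dq)(\beta\xi)$ has an eigenvalue with negative real part.

*Step 2: $d=m$.* Every $d_i$ equals one, so $D_{F^*}(z)=I+z\tilde F$, whose eigenvalues are $1-\mu_jz$. With $q=I$ the eigenvalues of $J$ are $-(1-\beta\mu_j\xi)$. These have negative real parts.

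*Step 3: $d>m\ge2$.* Here $d_1\ge2$. Given $q$, choose $\mu\in(0,1)$ so small that $q_{11}(\beta\mu)>0$. For real $s$ let

$$D(z)=\begin{pmatrix}1-\mu z-s^2z^2&-sz\\ sz&1\end{pmatrix}\oplus I_{m-2}.$$

The column degrees are admissible and $\det D=1-\mu z$. The endogenous roots are thus $\mu,0,\dots,0$ for every $s$. Let the constant be the only exogenous state. As $s\to\infty$,

$$\operatorname{tr}(Dq)(\beta\mu)=-s^2\beta^2\mu^2q_{11}(\beta\mu)+O(s)\to-\infty.$$

By Theorem 1, the largest real part of an eigenvalue of $J$ tends to $+\infty$.

*Step 4: $d>m=1$, necessity.* Put $\ell=d$ for $\mathcal E$ and $\ell=d-2$ for $\mathcal E_{\mathbb R}$, and suppose $\ell\arctan\beta>\pi/2$. Given $q$, choose $\rho\in(0,1)$ with $\ell\arctan(\beta\rho^2)>\pi/2$ and $q(i\beta\rho)\ne0$. Let $r\in[-\rho,\rho]$.

- For $\mathcal E$, take $\theta(z)=(1-rz)^\ell$ and exogenous roots $1,\pm i\rho$.
- For $\mathcal E_{\mathbb R}$, take $\theta(z)=(1+\rho^2z^2)(1-rz)^\ell$ and the single exogenous root 1.

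In both cases $i\rho$ is a root, and $\Theta(i\beta\rho)$ is a nonzero constant, independent of $r$, times $(1-i\beta\rho r)^\ell$. As $r$ varies, its argument sweeps an interval of length $2\ell\arctan(\beta\rho^2)>\pi$. For some $r$ its real part is therefore negative.

*Step 5: $d>m=1$, sufficiency.* For $\mathcal E$, apply Lemma 4 with $\ell=d$ and $p=1$. Taking $\psi=\theta$ gives $\operatorname{Re}\Theta(\beta\xi)>0$ at every root.

For $\mathcal E_{\mathbb R}$, apply Lemma 4 with $\ell=d-2$ and $p(z)=1-z^2/\beta$. Neither $\theta$ nor $q$ vanishes on $[-\beta,\beta]$, and both equal one at zero. So $\Theta(\beta\xi)>0$ at every real root. A non-real root $\xi$ is endogenous, and so is $\bar\xi$. Hence $\theta(z)=(1-\bar\xi z)(1-\xi z)\psi(z)$ with $\psi$ as in the lemma. Because $1-\beta\xi^2=p(\beta\xi)$,

$$\Theta(\beta\xi)=(1-\beta|\xi|^2)\,(p\psi q)(\beta\xi),$$

which has positive real part. ■

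**Proof of Proposition 1.** In a stationary environment each factor of (5) has argument less than $\arcsin\beta$ in absolute value. This proves sufficiency on $\mathcal E$. If $d\arcsin\beta>\pi/2$, choose $\rho\in(0,1)$ with $d\arcsin(\beta\rho^2)>\pi/2$. By Step 1 above we may take every $\mu_j=\rho$, with exogenous roots $1,\rho e^{\pm i\omega}$. As $\omega$ varies, the argument of $(1-\beta\rho^2e^{i\omega})^d$ covers $[-d\arcsin(\beta\rho^2),0]$, so (5) fails for some $\omega$.

On $\mathcal E_{\mathbb R}$ only non-real endogenous roots can violate (5). If $d=1$ there are none. If $d=2$, the product at such a root is $(1-\beta|\xi|^2)(1-\beta\xi^2)$, which has positive real part. If $d\ge3$, take endogenous roots $\rho e^{\pm i\pi/6},\rho,0,\dots,0$ and put $b=\beta\rho^2$. At $\xi=\rho e^{i\pi/6}$ the real part of the product is

$$(1-b)\operatorname{Re}\big((1-be^{i\pi/3})(1-be^{i\pi/6})\big)=(1-b)\Big(1-\tfrac{1+\sqrt3}2\,b\Big).$$

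This is negative when $\sqrt3-1<b<1$. ■

**Proof of Theorem 3.** Here the $f_j$ are scalars, and $f(z)=\sum_jf_jz^j=\theta(\beta z)$ has no zeros in $|z|\le1/\beta$. For $0\le i<d$ define

$$g_i(z)=\int_0^z\frac{\sum_{j>i}f_jw^{j-1-i}}{f(w)}\,dw,\qquad \Gamma(F)=\sum_{i=0}^{d-1}\big(\operatorname{tr}g_i(A_F)\big)(A^*)^i.$$

Each $g_i$ is holomorphic on a disc of radius greater than $1/\beta$. The trace is the sum of $g_i$ over the eigenvalues of $A_F$, so $\Gamma$ is bounded on $\mathcal U$. (Summing an integral over moving roots is the classical device of Abel and Jacobi.)

Along a solution $Z(F)$ does not vanish, so $\sigma$ is strictly monotone. By (4),

$$d\Delta/d\sigma=-\Delta f(A_F),\qquad dA_F/d\sigma=B\Delta f(A_F).$$

Therefore

$$\frac d{d\sigma}\operatorname{tr}g_i(A_F)=\Delta f(A_F)\frac{dg_i}{dz}(A_F)B=\sum_{j>i}f_j\,\Delta A_F^{j-1-i}B.$$

Since $A^*-A_F=B\Delta$, we also have $(A^*)^j-A_F^j=\sum_{i<j}A_F^{j-1-i}B\Delta(A^*)^i$. Multiply on the left by $f_j\Delta$ and sum over $j$. Each $\Delta A_F^{j-1-i}B$ is a scalar, so

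$$\Delta f(A^*)-\Delta f(A_F)=\Delta\,\frac{d\Gamma}{d\sigma}.$$

Polynomials in $A^*$ commute, and hence

$$\frac{dY}{d\sigma}=\Big(-\Delta f(A_F)-\Delta\frac{d\Gamma}{d\sigma}\Big)e^{-\Gamma}=-Yf(A^*).$$

This proves (6).

Now suppose that a solution stays in $\mathcal U$ for all $\tau\ge0$. The coefficients of $D_F$ are elementary symmetric functions of bounded roots, up to sign, so $F_e$ is bounded by Lemma 2. The function $Z(F)$ is a polynomial in $F_e$ alone and is therefore bounded. Thus $\sigma\to+\infty$ or $\sigma\to-\infty$. For a linear system with no eigenvalue on the imaginary axis, a solution that is bounded on a half-line tends to zero along it. As $e^{\pm\Gamma}$ is bounded, item 1 follows.

For item 2, note that polynomials in $A^*$ are block lower triangular. The endogenous part $Y_e=\Delta_e(e^{-\Gamma})_{22}$ is therefore bounded, and it solves $dY_e/d\sigma=-Y_ef(A^*_{22})$. By the same argument $\Delta_e\to0$. It follows that $Z(F)\to1$, so $\sigma\to+\infty$. Let $v$ be an eigenvector of $A_{22}^*$ for a root $\mu$ with $\operatorname{Re}f(\mu)<0$. Then $Y_ev=e^{-\sigma f(\mu)}Y_e(0)v$, which is bounded only if $Y_e(0)v=0$. Since $v$ is also an eigenvector of $(e^{-\Gamma})_{22}$, this means $\Delta_e(0)v=0$. That condition defines a proper affine subspace. ■

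**Proof of Theorem 4.** Write $H(F)=T(F)-F$. The subspace of vectors with first coordinate zero is invariant under every $A_F$, and on it $A^*$ has spectral radius less than one. In a suitable norm, then, the matrices $A-BT(F)$ are uniform contractions on this subspace for $F$ near $F^*$.

*Step 1: Convergent paths settle.* Let $x_t^*$ be the optimal path from $x_1$ driven by the same shocks. There is a constant $\bar x$ with $|x_t^*|\le\bar x-1$, and $t^{-1}\sum_{s\le t}x_s^*x_s^{*\prime}\to\mathcal R^*$ almost surely by the ergodic theorem. Call a path *$(\delta,t_0)$-settled* if

$$\|F_t-F^*\|\le\delta,\qquad\|S_t/t-\mathcal R^*\|\le\delta,\qquad|x_{t+1}|\le\bar x\qquad\text{for all }t\ge t_0.$$

We have

$$x_{t+1}-x^*_{t+1}=\big(A-BT(F_{t-1})\big)(x_t-x_t^*)-B\big(T(F_{t-1})-F^*\big)x_t^*.$$

If $F_t\to F^*$, it follows that $x_t-x_t^*\to0$. So for each $\delta>0$, almost every convergent path is $(\delta,t_0)$-settled for all large $t_0$.

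*Step 2: Comparing settled paths.* Take two $(\delta,t_0)$-settled paths, the second marked by tildes, with the same $S_{t_0}$, the same $x_{t_0+1}$ and the same subsequent shocks. Put $y_t=F_t-\tilde F_t$ and $\bar y_t=\max_{t_0\le s\le t}\|y_s\|$. Below, $\delta$ is small, and the constants in $O(\cdot)$ do not depend on $\delta$, $t_0$ or the paths.

The contraction property gives $x_t-\tilde x_t=O(\bar y_{t-1})$ for $t>t_0$. Hence $S_t-\tilde S_t=O(t\bar y_{t-1})$ and

$$x_tx_t'S_t^{-1}-\tilde x_t\tilde x_t'\tilde S_t^{-1}=O(\bar y_{t-1}/t).$$

Moreover $H(\tilde F_t)=O(\delta)$, $H(F_t)-H(\tilde F_t)=Jy_t+O(\delta\|y_t\|)$, and $tS_t^{-1}=(\mathcal R^*)^{-1}+O(\delta)$. Subtracting the two recursions,

$$y_t-y_{t-1}=t^{-1}(Jy_{t-1})\,x_tx_t'(\mathcal R^*)^{-1}+O(\delta\bar y_{t-1}/t).\tag{10}$$

In particular $y_t-y_{t-1}=O(\bar y_{t-1}/t)$, so $\bar y_{2a}=O(\bar y_a)$ for $a\ge t_0$.

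Let $X_t=S_t(\mathcal R^*)^{-1}-tI=O(\delta t)$, so that $x_tx_t'(\mathcal R^*)^{-1}=I+X_t-X_{t-1}$. For $a<t\le2a$, the coefficient $t^{-1}Jy_{t-1}$ is $O(\bar y_a/a)$ and its increments are $O(\bar y_a/a^2)$. Summing (10) by parts gives

$$y_b=y_a+\sum_{t=a+1}^bt^{-1}Jy_{t-1}+O(\delta\bar y_a),\qquad a\le b\le2a.$$

The sequence $(b/a)^Jy_a=e^{J\log(b/a)}y_a$ satisfies the same relation with error $O(\|y_a\|/a)$. By the discrete Gronwall inequality,

$$\|y_b-(b/a)^Jy_a\|\le\epsilon\,\bar y_a\quad\text{for }a\le b\le2a,\qquad\epsilon=O(\delta+1/t_0).\tag{11}$$

*Step 3: Unstable differences grow.* We use the usual cone argument of stable-manifold theory. Let $E^u\ne\{0\}$ be the real invariant subspace of $J$ for the eigenvalues with positive real part, and let $E^s$ be the one for the remaining eigenvalues. Choose a norm $\|y\|=\max(\|y^u\|,\|y^s\|)$ and numbers $1<\lambda_1<\lambda_2$ with

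$$\|2^Jy^u\|\ge\lambda_2\|y^u\|,\qquad\|2^Jy^s\|\le\lambda_1\|y^s\|.$$

We use this norm in Steps 1 and 2. Let $c_0=1+\max_{1\le p\le2}\|p^J\|$ and $\lambda=(\lambda_1+\lambda_2)/2$. Fix $\delta$ small enough that $\epsilon c_0\le\min\{1,\lambda-\lambda_1\}$ for all large $t_0$.

Suppose that $\|y_a\|=\|y_a^u\|$ and $\bar y_a\le c_0\|y_a\|$. Then (11) gives

$$\|y_{2a}^u\|\ge\lambda\|y_a\|\ge\|y^s_{2a}\|,\qquad\bar y_{2a}\le c_0\|y_a\|\le c_0\|y_{2a}\|.$$

Both hypotheses therefore hold again at $2a$. If $y_{t_0}\in E^u$ they hold at $t_0$, and so $\|y_{2^it_0}\|\ge\lambda^i\|y_{t_0}\|$ for every $i$. As $\|y_t\|\le2\delta$, this forces $y_{t_0}=0$.

Thus, given $S_{t_0}$, $x_{t_0+1}$ and the subsequent shocks, the Borel set of values of $F_{t_0}$ that generate a settled path meets each translate of $E^u$ at most once. By Fubini's theorem it is Lebesgue null.

*Step 4: Null sets are not hit.* Draw $(F_0,S_0)$ from a strictly positive density, independently of the shocks, and discard paths that stop by date $t_0$. Let

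$$w_{t+1}=x_{t+1}-Ax_t=Bu_t+C\varepsilon_{t+1},\qquad w=(w_2,\dots,w_{t_0+1}).$$

By RT, $w_{t+1}$ has a density on $\operatorname{range}C$ conditional on the past. So $(F_0,S_0,w)$ has an absolutely continuous law.

The pair $(S_0,w)$ determines $x_1,\dots,x_{t_0+1}$ and $S_1,\dots,S_{t_0}$. Given this pair, $F_{t_0}$ is obtained from $F_0$ by composing the rational maps

$$\Phi_t(F)=F+H(F)x_tx_t'S_t^{-1}.$$

For fixed $w$, the Jacobian determinant of $\Phi_t$ at $F^*$ is a rational function of $S_0$. It tends to one along $S_0=sI$ as $s\to\infty$, so it is nonzero for almost every $S_0$. For such $S_0$ each $\Phi_t$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Hence $(F_{t_0},S_0,w)$ also has an absolutely continuous law.

This triple is independent of the subsequent shocks. By Step 3 and Fubini's theorem, the probability of a $(\delta,t_0)$-settled path is zero for each large $t_0$. Step 1 now gives $\Pr(F_t\to F^*)=0$. Since the initial density is strictly positive, the same holds conditional on almost every $(F_0,S_0)$. ■

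**Proof of Proposition 2.** The technology is in companion form, so it is controllable and LQ.2 holds. Since $Q=1$ and $x'\hat Rx=\phi s_t^2$, LQ.1 holds. An eigenvector of $\hat A$ with eigenvalue of modulus at least one has first coordinate zero. If its $s_t$ coordinate were zero, so would be every lag. This gives LQ.3.

Let $\alpha(z)=1-\sum_ia_iz^i$. The shortest variation has $N=\alpha$, and the $s_t$ coordinate of $M(z)$ is $-z$. Apply (9) to the pairs $(M(z),N(z))$ and $(M(\beta/z),N(\beta/z))$. By (1) the terms in $P^*$ cancel, leaving

$$\alpha(z)\alpha(\beta/z)+\beta\phi=G\,\theta(z)\theta(\beta/z).\tag{12}$$

Every root has modulus less than $\beta^{-1/2}$. As in Proposition 1, condition (5) therefore holds at every real root, and at every root if $d\le2$.

*Item 1.* It remains to treat $d=3$ with a complex pair. Write the numbers $\beta^{1/2}\mu_j$ as $\nu,\bar\nu,r$, all inside the unit circle. The product in (5) is

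$$(1-|\nu|^2)(1-\nu^2)(1-r\nu).$$

Put $z=\beta^{1/2}w$ in (12), and let $b_i=\beta^{i/2}a_i$. The coefficient of $w^3$ gives $b_3=Gr|\nu|^2$, so $r>0$. The factors $1-\nu^2$ and $1-r\nu$ have positive real parts, and their imaginary parts have product $2r(\operatorname{Re}\nu)(\operatorname{Im}\nu)^2$. It therefore suffices to show that $\operatorname{Re}\nu\le0$.

Suppose not. Then $y_1=\nu+1/\nu$, $y_2=\bar y_1$ and $y_3=r+1/r$ have positive real parts. Their elementary symmetric functions satisfy $e_1,e_2>0$ and

$$e_1e_2-e_3=(y_1+y_2)|y_1+y_3|^2>0.$$

The right side of (12) equals $b_3\prod_j(y_j-w-1/w)$. Comparing the coefficients of $w^2$, $w$ and $1$,

$$\begin{aligned}b_1b_3-b_2&=b_3e_1,\\ b_1-b_1b_2-b_2b_3&=b_3(e_2+3),\\ 1+b_1^2+b_2^2+b_3^2+\beta\phi&=b_3(e_3+2e_1).\end{aligned}$$

The first two equations give $b_1\ge e_1$ and $b_1\ge b_3(e_2+3)$. With the third,

$$b_1^2\ge b_3e_1(e_2+3)>b_3(e_3+2e_1)>b_1^2,$$

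a contradiction.

*Item 2.* Now let $\nu=-0.9+0.3i$. The stated yields give

$$\alpha(z)=(1-3z)(1+0.9z)(1-\nu z)(1-\bar\nu z).$$

By (12), the endogenous roots are the four zeros of $\alpha(1/\mu)\alpha(\beta\mu)+\beta\phi$ in $|\mu|<\beta^{-1/2}$. As $\phi\to0$ they tend to $\nu$, $\bar\nu$, $-0.9$ and $1/(3\beta)$. So for small $\phi$ the environment is stationary, with two real endogenous roots and one complex pair. At the root near $\nu$, the product in (5) tends to

$$\begin{aligned}&(1-\beta|\nu|^2)(1-\beta\nu^2)(1+0.9\beta\nu)(1-\nu/3)\\&\qquad=0.145\,(0.316+0.513i)(0.2305+0.2565i)(1.3-0.1i)\\&\qquad=0.145\,(-0.0564404+0.2649653i).\end{aligned}$$

Hence $F^*$ is E-unstable and $J$ has no eigenvalue on the imaginary axis. Finally, $B$ and $C$ have the same range. Under the optimal rule $s_t$ is a stable autoregression, so $\mathcal R^*$ is nonsingular whenever the shock has positive variance. Thus RT holds when the shock has compact support and a density. ■
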